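# Attacking Only the Anchor Is Suboptimal: Tight Bounds for Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning (ACL) trains a robust feature extractor from blocks of similar unlabeled points. Zou and Liu (2023) bound the downstream adversarial risk by a contrastive risk in which one point, the anchor, is attacked. We determine how much error this objective leaves with unlimited data, and how much any other objective must leave. Suppose that blocks have size $b$, that at most $a$ points per block are attacked, and that an attack moves a feature vector in the unit ball by at most $\Delta\in[b^{-1/2},1]$. For the logistic loss, the optimal worst-case excess adversarial risk over the best mean classifier is
$$\Theta\Big(\frac1b+\frac{\Delta}{\sqrt{ab}}\Big).$$
The lower bound holds for a class of two ReLU networks under any $\ell_p$ attack. The upper bound comes from a new objective that computes $O(1)$ adversarial examples per block on average. The anchor-only rate $\Delta/\sqrt b$ can therefore be improved to $1/b$, and no further. Without an attacker, the error is exponentially small in $b$.

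**Keywords:** adversarial robustness, contrastive learning, minimax lower bound, block size, linear codes.

## 1 Introduction

Small input perturbations can change the predictions of a neural network (Szegedy et al., 2014). The standard defense is to train on perturbed inputs (Madry et al., 2018). Labels are costly, so this defense is often moved to a contrastive pretraining stage, after which only a linear head is fitted (Kim et al., 2020; Jiang et al., 2020).

Zou and Liu (2023) explain why robustness survives this transfer. In their analysis an anchor is attacked and compared with clean positive and negative samples. The resulting contrastive risk bounds the adversarial risk of the downstream mean classifier, and averaging over blocks of positives and negatives tightens the bound.

Two errors are involved. The estimation error vanishes as the number $M$ of training tuples grows. The other error comes from replacing the downstream risk by a contrastive one, and it persists. We show that it is governed by a parameter that the existing objective fixes at one: the number $a$ of points that are attacked *within the same block*.

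Table 1 gives the orders of this error. Every entry is both an upper and a lower bound. With $\Delta=1$, the table also holds for the hinge loss.

| Pretraining method | Best linear head | Mean classifier |
|---|---|---|
| Block objective of Zou and Liu | $\Delta/\sqrt b$ | $\Delta/\sqrt b$ |
| Best method attacking at most $a$ points per block | $1/b+\Delta/\sqrt{ab}$ | $\Delta/\sqrt b$ |
| Best unrestricted method | $1/b$ | $\Delta/\sqrt b$ |

*Table 1: Worst-case excess adversarial risk (Definition 3) as $M\to\infty$, for the logistic loss, $b^{-1/2}\le\Delta\le1$, and class collision probability at most $1/2$.*

The existing objective is thus optimal if only the anchor may be attacked, or if the mean classifier is used downstream. When the head is trained, one can do better. To reach the floor $1/b$, it is necessary and sufficient to attack a fraction of order $\Delta^2$ of the points in some blocks.

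We review earlier work in §2 and fix the model in §3. The lower and upper bounds are in §4, and §5 treats concrete hypothesis classes. We conclude in §6. All proofs are in Appendix A.

## 2 Related Work

**Adversarial Contrastive Learning.** The closest work is Zou and Liu (2023), which builds on the latent class model and block loss of Saunshi et al. (2019). Ghanooni et al. (2024) and Wen et al. (2024) make the dependence on the number of negatives logarithmic, and the latter also obtain fast rates for smooth losses. Tran et al. (2023) bound the downstream adversarial loss by contrastive losses and divergence terms. Our question differs in two ways: (1) we study the error that remains when $M\to\infty$; (2) we optimize over objectives and prove lower bounds for all of them. We know of no earlier lower bound of this kind for ACL.

**Learning from Small Groups.** The bias of a plug-in block average is bounded in conditional stochastic optimization by Hu et al. (2020), and Proposition 10(i) adapts that calculation. Tian et al. (2017) and Vinayak et al. (2019) use polynomial approximation and moment matching to study populations of parameters with few samples each. Aliakbarpour et al. (2024) determine how many labeled samples per task are needed to metalearn a representation for halfspaces. These works do not distinguish clean from attacked samples. Our construction borrows two ideas: codes of large dual distance defeat local tests (Ben-Sasson et al., 2005), and maxima over a code give hard convex losses (Feldman, 2016).

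**Meta-Learning.** Proto-MAML initializes a head at the class means and then adapts it (Triantafillou et al., 2020). Denevi et al. (2019) quantify the benefit of a good starting point for within-task gradient descent. In robust meta-learning, Goldblum et al. (2020) attack the query points, while Yin et al. (2018) also attack points in the inner loop. Our upper bound combines these ideas with the standard analysis of stochastic gradient descent (Nemirovski et al., 2009) and two-level sampling (Giles, 2008). The main contribution is the lower bound, which shows that this combination has the optimal dependence on $a$, $b$ and $\Delta$.

## 3 Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C>0$ are absolute constants whose values may change.

### 3.1 Basic Settings

A *model* consists of a distribution $\rho$ on latent classes and an input distribution for each class. Let $\tau<1$ be the probability that two independent classes coincide.

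A training tuple is generated by drawing $c^+,c^-\sim\rho$ independently, and then a block of $b\ge2$ independent points from each class. The training set contains $M$ independent tuples.

An attacker may replace $x$ by any point of a set $\mathcal U(x)\ni x$. Let $\mathcal F$ be a class of representations with values in $\mathbb R^n$.

**Assumption 1.** The loss $\ell:\mathbb R\to\mathbb R$ is convex, non-increasing and $\eta$-Lipschitz. For every $f\in\mathcal F$, data point $x$ and $x'\in\mathcal U(x)$,
$$\|f(x')\|\le1,\qquad\|f(x')-f(x)\|\le\Delta .$$

If $\ell'$ is $\beta$-Lipschitz, put $\Gamma=\min\{2\eta,(\eta+2\beta)\Delta\}$. Otherwise put $\Gamma=2\eta$ and $\beta=\infty$. The logistic loss $\log_2(1+e^{-v})$ has $\Gamma\le C\Delta$, and the hinge loss $(1-v)_+$ has $\Gamma=2$.

### 3.2 Evaluation of Representations

For a pair $z=(x^+,x^-)$ and a head $w\in\mathbb R^n$, define
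$$\varphi_f(z,w)=\tfrac12\sup_{x'\in\mathcal U(x^+)}\ell\big(f(x')^Tw\big)+\tfrac12\sup_{x'\in\mathcal U(x^-)}\ell\big(-f(x')^Tw\big).$$
Given $c^+,c^-$, let $\Phi_f(w)$ be its expectation when $x^\pm$ is drawn from class $c^\pm$, and let $\mu=\mathbb Ef(x^+)-\mathbb Ef(x^-)$. Write $\varphi_f^0$ and $\Phi_f^0$ for the versions without an attack. All four functions are convex and $\eta$-Lipschitz in $w$.

**Definition 2 (Adversarial supervised risks; Zou and Liu, 2023).** For balanced binary tasks, the risks of the best linear head and of the mean classifier are
$$\widetilde L_{sup}(f)=\mathbb E\big[\inf_w\Phi_f(w)\mid c^+\ne c^-\big],\qquad \widetilde L^\mu_{sup}(f)=\mathbb E\big[\Phi_f(\mu)\mid c^+\ne c^-\big].$$

The two classes are exchangeable, and $\mu=0$ when they coincide. Hence
$$(1-\tau)\widetilde L^\mu_{sup}(f)+\tau\ell(0)=\mathbb E\,\Phi_f(\mu)=\mathbb E\sup_{x'\in\mathcal U(x^+)}\ell\big(f(x')^T\mu\big).\tag{1}$$

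The block risk $\widetilde L^{block}_{sun}$ of Zou and Liu is the right side of (1) with $\mu$ replaced by a difference of block averages. They prove that
$$\widetilde L_{sup}(f)\le\widetilde L^\mu_{sup}(f)\le\frac{\widetilde L^{block}_{sun}(f)-\tau\ell(0)}{1-\tau}.\tag{2}$$
As $b\to\infty$, the right side of (2) tends to $\widetilde L^\mu_{sup}(f)$. We take this limit as the benchmark.

**Definition 3 (Excess risks).**
$$\mathcal E(f)=\widetilde L_{sup}(f)-\inf_{f'\in\mathcal F}\widetilde L^\mu_{sup}(f'),\qquad \mathcal E^\mu(f)=\widetilde L^\mu_{sup}(f)-\inf_{f'\in\mathcal F}\widetilde L^\mu_{sup}(f').$$

We have $\mathcal E\le\mathcal E^\mu$. A lower bound on $\mathcal E$ holds even if unlimited labeled data are available for adversarial training of the head.

### 3.3 Learners

**Definition 4 (Attack budget).** A learner with budget $a\in\{1,\dots,b\}$ knows $\mathcal F$, $\mathcal U$ and $\ell$. It receives the clean features $(f(x))_{f\in\mathcal F}$ of every training point. In each block it may also *open* at most $a$ points, chosen adaptively and possibly at random. Opening a point reveals $x$ itself. The learner outputs some $\widehat f\in\mathcal F$.

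Any attack can be computed on an opened point. The definition therefore covers every objective built from clean features and from adversarial examples at $a$ points per block. Minimizing the empirical block risk, which we call *block AERM*, has budget one. Budget $b$ is no restriction at all.

## 4 Theoretical Analysis of Attack Budget and Block Size

### 4.1 The Lower Bound

**Theorem 5 (proved in Appendix A.1).** *Let $\ell$ be the hinge or logistic loss. Let $\mathcal U(x)$ be the $\ell_p$ ball of radius $\epsilon$ around $x$, for any $p\in[1,\infty]$ and $\epsilon>0$. Let $1\le a\le b$, $M\ge1$ and $b^{-1/2}\le\Delta\le1$.*

*There are two models with $\tau\le1/2$, and a class $\mathcal F=\{f_0,f_1\}$ of ReLU networks satisfying Assumption 1 with $n\le C\min\{b,\ln(2aM)\}$, with the following property. Every learner with budget $a$ has, under one of the models,*
$$\mathbb P\Big[\mathcal E(\widehat f)\ge c\Big(\frac1b+\frac\Delta{\sqrt{ab}}\Big)\Big]\ge\frac13 .$$
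*If we require only $n\le Cb$, a single choice of $\mathcal F$ and of the models works for all $M$.*

**Remark 6.** The two networks agree on all clean inputs. In each model one of them is useless: under attack, no linear head has smaller risk than the zero head.

Each class carries a hidden codeword, and the two models use well-separated cosets of one code. The learner sees too little of each codeword to identify the coset. The attacker, however, searches an entire coset, and can cancel the class signal when that coset contains the codeword.

Taking $a=1$ shows that no change to the training loss, regularizer or optimizer improves on $\Delta/\sqrt b$ while only the anchor is attacked.

### 4.2 A Matching Objective

Put $h=\lfloor b/2\rfloor$ and arrange a tuple into pairs $(x^+,x^-)$. Let $w_1$ be the average of $f(x^+)-f(x^-)$ over the first $h$ pairs, and call the next $h$ pairs $z_1,\dots,z_h$. The block risk with $h$ positives and negatives is $\mathbb E\varphi_f(z_1,w_1)$. We correct it by fine-tuning $w_1$ inside the tuple.

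Let $\psi_+$ minimize $\psi^Tw$ over the closure of $f(\mathcal U(x^+))$, and let $\psi_-$ maximize it over the closure of $f(\mathcal U(x^-))$. With $\ell'$ denoting the right derivative,
$$g(z,w)=\tfrac12\ell'(\psi_+^Tw)\psi_+-\tfrac12\ell'(-\psi_-^Tw)\psi_-$$
is a subgradient of $\varphi_f(z,\cdot)$. Taking $\psi_\pm=f(x^\pm)$ gives a subgradient $g^0(z,w)$ of $\varphi^0_f(z,\cdot)$.

> **Algorithm 1: Fine-tuning correction for one tuple**
>
> 1. Set $q=a/b$ and draw independent Bernoulli$(q)$ coins $\xi_1,\dots,\xi_h$, shared by all $f$. Let $T$ be the first $t$ with $\xi_1+\dots+\xi_t=a$, or $h$ if there is none. Put $\bar T=\mathbb ET$.
> 2. Set $D=\sqrt{2/h}$, $r=D(1+\sqrt{\ln b})$, $\sigma^2=2\eta^2+2\Gamma^2/q$ and $\lambda=D/(\sigma\sqrt{\bar T})$. Let $W=\{w:\|w\|\le2,\ \|w-w_1\|\le r\}$.
> 3. For $t=1,\dots,T$, let $w_{t+1}$ be the projection of $w_t-\lambda G_t$ onto $W$, where
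> $$G_t=g^0(z_t,w_t)+\frac{\xi_t}{q}\big(g(z_t,w_t)-g^0(z_t,w_t)\big).$$
> 4. Output
> $$K_f=\frac1{q\bar T}\sum_{t\le T}\xi_t\big(\varphi_f(z_t,w_t)-\varphi_f(z_t,w_1)\big).$$

Define the *fine-tuned risk* by
$$\widetilde L_{ft}(f)=\mathbb E\varphi_f(z_1,w_1)+\mathbb EK_f .$$
Its empirical version averages $K_f$ over $\lceil M/(2a)\rceil$ tuples and $\varphi_f(z_1,w_1)$ over the remaining tuples. Minimizing it is a learner with budget $a$. For finite $\mathcal F$ and $\delta\in(0,1)$, write $e_M=\sqrt{\ln(4|\mathcal F|/\delta)/M}$.

**Theorem 7 (proved in Appendix A.2).** *Under Assumption 1, every $f\in\mathcal F$ satisfies*
$$\widetilde L_{sup}(f)\le\frac{\widetilde L_{ft}(f)-\tau\ell(0)}{1-\tau}\le\widetilde L^\mu_{sup}(f)+\frac1{1-\tau}\Big(\frac{12\eta}b+\frac{9\Gamma}{\sqrt{ab}}\Big).\tag{3}$$
*If $\mathcal F$ is finite and $M\ge2$, then with probability at least $1-\delta$ the empirical minimizer satisfies*
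$$\mathcal E(\widehat f)\le\frac1{1-\tau}\Big(\frac{12\eta}b+\frac{9\Gamma}{\sqrt{ab}}+C\eta\sqrt{1+\frac{a\ln b}b}\;e_M\Big).\tag{4}$$

**Remark 8.** As $M\to\infty$, (4) matches Theorem 5 for the logistic loss throughout the stated range of $a,b,\Delta$. It matches for the hinge loss when $\Delta=1$.

One evaluation of the empirical objective computes at most $4M+4a$ adversarial examples, compared with $M$ for block AERM. For $a\le b/\ln b$, the estimation terms also have the same order. The improvement comes from placing several attacks in the same block, and the total number of attacks need only grow by a constant factor when $M\ge a$.

### 4.3 The Mean Classifier

If the downstream head is not trained, a larger budget does not help.

**Theorem 9 (proved in Appendix A.3).** *Let $\ell$ and $\mathcal U$ be as in Theorem 5, and let $0<\Delta\le1$. There are two models with $\tau\le1/2$, and a class of two ReLU networks satisfying Assumption 1 with $n\le C\min\{b,\ln(2M)\}$, such that every learner has, under one of the models,*
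$$\mathbb P\big[\mathcal E^\mu(\widehat f)\ge c\Delta/\sqrt b\,\big]\ge1/3 .$$

**Proposition 10 (proved in Appendix A.4).** *Let $\mathcal F$ be finite and let Assumption 1 hold. Each bound below holds with probability at least $1-\delta$.*

*(i) Block AERM satisfies*
$$\mathcal E^\mu(\widehat f)\le\frac C{1-\tau}\Big(\min\Big\{\frac\eta{\sqrt b},\frac\Gamma{\sqrt b}+\frac\beta b\Big\}+\eta e_M\Big).$$
*(ii) For the logistic loss, some learner with budget one satisfies*
$$\mathcal E^\mu(\widehat f)\le\frac C{1-\tau}\Big(\frac\Delta{\sqrt b}+e^{-cb}+e_M\Big).$$

**Remark 11.** These results complete Table 1. Part (ii) with $\Delta=0$ shows that, for the logistic loss, the polynomial rates are caused by the attacker. Clean learning leaves an error of $e^{-\Omega(b)}$. An attack that moves features by only $b^{-1/2}$ raises it to order $1/b$ for every learner.

## 5 Bounds for Example Hypothesis Classes

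### 5.1 Multi-layer Networks

The hard instances are networks of polynomial size, although their attack sets encode exponentially many codewords. Regard $\{\pm1\}^N$ as a group under coordinatewise multiplication.

**Lemma 12 (proved in Appendix A.5).** *Let $S$ be a coset of a subgroup of $\{\pm1\}^N$. Let $F:\mathbb R^k\to\mathbb R^n$ and $A:\mathbb R^{k+N}\to\mathbb R^n$ be linear, with $k,n\le3N$. Identify $x\in\{0,\pm1\}^k$ with the input $(4\epsilon x,0)\in\mathbb R^{k+N}$, and put*
$$Z_x=\{F(x)\}\cup\{A(x,s):s\in S\}.$$
*There is a ReLU network $f$ with biases, $O(1)$ layers and $O(N^2)$ units such that, for every such $x$ and every $\ell_p$ attack of radius $\epsilon$,*
$$f(x)=F(x),\qquad Z_x\subseteq f(\mathcal U(x))\subseteq\operatorname{conv}Z_x .$$

The upper bound extends to infinite classes by covering.

**Corollary 13 (proved in Appendix A.6).** *Let $\mathcal F$ satisfy Assumption 1. Let $\mathcal F_\zeta\subseteq\mathcal F$ be a finite $\zeta$-net in the supremum norm over all perturbed inputs. Minimizing over $\mathcal F_\zeta$ gives (4), with $|\mathcal F_\zeta|$ in place of $|\mathcal F|$ and an additional term $4\eta\zeta$.*

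For example, consider a subclass of the Frobenius-constrained networks of Zou and Liu, with depth $d$, $P$ weights and product-of-norms output bound $B$. Their layerwise covering argument gives $\ln|\mathcal F_\zeta|\le P\ln(1+4dB/\zeta)$. The estimation term is then $\sqrt{P/M}$ up to logarithms.

### 5.2 Features of Larger Norm

Allowing features of norm $R$ is the same as using a loss with temperature $R^{-2}$.

**Corollary 14 (proved in Appendix A.6).** *Let $\ell$ be the hinge or logistic loss and let $\tau\le1/2$. Consider finite classes with $\|f(x')\|\le R$ and no bound on the displacement. As $M\to\infty$, the optimal worst-case excess risk $\mathcal E$ with budget $a$ has order $\min\{1,R^2/\sqrt{ab}\}$.*

A small constant excess risk therefore requires blocks of size of order $R^4$ when only the anchor is attacked. With Algorithm 1, order $R^2$ suffices.

## 6 Conclusion

We determined how far the transfer guarantee for ACL can be improved. For the logistic loss, the optimal excess risk is of order $1/b+\Delta/\sqrt{ab}$ with a trained head, and of order $\Delta/\sqrt b$ with the mean classifier.

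As in Zou and Liu (2023), learners output a member of $\mathcal F$, and attacks and minimizations are exact. We treated binary tasks and did not optimize constants or the estimation term. The sharp trained-head rate for $\Delta<b^{-1/2}$ remains open, as does the dependence on $\Delta$ for the hinge loss.

## Appendix A. Proofs

### A.1 Proof of Theorem 5

We need two lemmas. The first is the classical Gilbert–Varshamov argument (see MacWilliams and Sloane, 1977). For $s\in\{\pm1\}^N$, write $\bar s=s/\sqrt N$.

**Lemma 15.** *There are constants $\theta\in(0,1/2)$ and $N_0\ge\max\{16,1/\theta\}$ such that, for each $N\ge N_0$, some subgroup of $\{\pm1\}^N$ has cosets $S_0,S_1$ with these properties:*

1. *If $s$ is uniform on $S_0$ or on $S_1$, any set of at most $\theta N$ coordinates of $s$ is uniformly distributed.*
2. *$|\langle\bar s,\bar t\rangle|\le1/8$ for all $s\in S_0$ and $t\in S_1$.*

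**Proof.** Let $k=\lfloor N/128\rfloor$, and choose $\theta$ with binary entropy $H_2(\theta)<1/256$. Draw a uniform matrix $G\in\mathbb F_2^{k\times N}$. A fixed nonzero vector lies in its kernel with probability $2^{-k}$. For large $N$, at most $2^{H_2(\theta)N}<2^k$ vectors have weight at most $\theta N$. So for some $G$, every set of at most $\theta N$ columns is linearly independent. Let $S_0$ be its row space, written with signs. Then $S_0$ and all its cosets satisfy property 1.

For uniform $s^*\in\{\pm1\}^N$, Hoeffding's inequality gives
$$\mathbb P\big[\exists s\in S_0:|\langle s,s^*\rangle|>N/8\big]\le2^{k+1}e^{-N/128}<1$$
for large $N$. Fix $s^*$ outside this event and put $S_1=s^*S_0$. Property 2 follows because $S_0$ is a group. ∎

The next lemma supplies random vectors that correlate with a codeword but conceal its coset.

**Lemma 16.** *Given $a,b,M$, there are $N_0\le N\le C\min\{b,\ln(2aM)\}$ and numbers*
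$$\frac c{\sqrt b}\le\alpha\le\frac1{4\sqrt b},\qquad\max\Big\{\frac c{\sqrt a},\,8e^{-N/4}\Big\}\le\alpha'\le\frac14$$
*for which the following holds. For each $s\in\{\pm1\}^N$ there are independent random unit vectors $v,y$, each a fixed multiple of a vector in $\{0,\pm1\}^N$, such that:*

1. *$\mathbb Ev=\alpha\bar s$ and $\mathbb Ey=\alpha'\bar s$.*
2. *For all $d\in\mathbb R^N$, $\mathbb E\langle v,d\rangle^2\le(\alpha^2+1/N)\|d\|^2$ and $\mathbb E\langle y,d\rangle^2\le(\alpha'^2+1/N)\|d\|^2$.*
3. *Draw $s$ uniformly from $S_\omega$, followed by $b$ copies of $v$ and $a$ copies of $y$, independent given $s$. The joint law $Q_\omega$ of these copies satisfies $\mathrm{TV}(Q_0,Q_1)\le1/(6M)$.*

*If we require only $N\le Cb$, we can take $Q_0=Q_1$ and $\alpha=N^{-1/2}$, independently of $M$.*

**Proof.** We give two constructions and use the one with smaller $N$. Let $C_1$ be a sufficiently large constant.

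*Sparse construction.* Put $N=\lceil C_1b\rceil$. For a uniformly random set $I$ of $k$ coordinates, let $s_I$ equal $s$ on $I$ and zero elsewhere. The unit vector $s_I/\sqrt k$ has mean $\sqrt{k/N}\,\bar s$. By Cauchy–Schwarz,
$$\mathbb E\langle s_I/\sqrt k,d\rangle^2\le\mathbb E\|d_I\|^2=(k/N)\|d\|^2 .$$
Use $k=1$ for $v$ and $k=\lfloor b/a\rfloor$ for $y$. This gives properties 1 and 2 and the bounds on $\alpha,\alpha'$.

The selected sets are independent of $s$ and contain at most $2b\le\theta N$ coordinates in total. Lemma 15 therefore gives $Q_0=Q_1$.

*Dense construction.* Put $N=\lceil C_1\ln(2aM)\rceil$, $\alpha=\theta/(4\sqrt b)$ and $\alpha'=\theta/(4\sqrt a)$. Let $\sqrt Nv_j$ and $\sqrt Ny_j$ be independent signs with means $\alpha s_j$ and $\alpha's_j$. Properties 1 and 2 follow by computing means and variances.

The $a+b$ observations of coordinate $j$ have a law $P_{s_j}$, and different coordinates are independent given $s$. The squared Hellinger affinity of $P_{+1}$ and $P_{-1}$ is $(1-\alpha^2)^b(1-\alpha'^2)^a$. Hence
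$$\theta':=\mathrm{TV}(P_{+1},P_{-1})\le\sqrt{1-(1-\alpha^2)^b(1-\alpha'^2)^a}\le\sqrt{b\alpha^2+a\alpha'^2}\le\theta/2 .$$
Write $P_{\pm1}=(1-\theta')P+\theta'P'_{\pm1}$ with a common distribution $P$. The observations can thus be generated by reading $s$ only on a random set $J$. This set is independent of $s$ and contains each coordinate independently with probability $\theta'$.

Given any $J$ with $|J|\le\theta N$, the two laws agree by Lemma 15. By Hoeffding's inequality,
$$\mathrm{TV}(Q_0,Q_1)\le\mathbb P[|J|>\theta N]\le e^{-\theta^2N/2}\le1/(6M).\qquad∎$$

**Proof of Theorem 5.** Let $\kappa=-\ell'(0)$, which is $1$ for the hinge loss and $1/(2\ln2)$ for the logistic loss. Both losses satisfy
$$\ell(m)\le\ell(0)-\kappa\,(m-m^2/4)\qquad(m\in\mathbb R).\tag{5}$$
For the hinge loss this says $(1-m)_+\le(1-m/2)^2$. For the logistic loss it follows from $\ell''\le\kappa/2$.

*Step 1: the instance.* In model $\omega\in\{0,1\}$, a class is a uniformly random pair $(u,t)\in\{\pm N^{-1/2}\}^N\times S_\omega$. Thus $\tau\le2^{-N}$. A point of this class is $x=(u,v,y)$, where $v,y$ are drawn from Lemma 16 with codeword $t$.

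Define the following vectors in $\mathbb R^{2N}$:
$$F(x)=\Big(\frac\Delta2u,\ \frac v2\Big),\qquad A(x,s)=\Big(0,\ \frac{v-\alpha\bar s}2+\frac\Delta8(y-\alpha'\bar s)\Big).$$
They are linear in $s$ and the ternary encoding of $x$. Let $f_\omega$ be the network of Lemma 12 with $S=S_{1-\omega}$.

Since $\alpha\le\Delta/4$ and $\alpha'\le1/4$, both vectors have norm at most one, and
$$\|F(x)-A(x,s)\|\le\frac\Delta2+\frac\alpha2+\frac{5\Delta}{32}\le\Delta .$$
These bounds extend to $\operatorname{conv}Z_x$, so Assumption 1 holds. By convexity of $\ell$, the worst-case loss over $\mathcal U(x)$ is the maximum over $Z_x$.

*Step 2: $f_{1-\omega}$ is useless in model $\omega$.* For a point of class $(u,t)$, the attacker can produce $A(x,t)$, because $t\in S_\omega$. This vector has mean zero within the class. Jensen's inequality gives $\mathbb E\,\ell(\pm A(x,t)^Tw)\ge\ell(0)$ for every $w$. Therefore
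$$\widetilde L_{sup}(f_{1-\omega})\ge\ell(0).\tag{6}$$

*Step 3: $f_\omega$ is useful in model $\omega$.* Draw independent classes $(u,t)$ and $(u',t')$, and draw $x$ from the first. Put $d=\bar t-\bar t'$, so that $\|d\|\le2$ and $\mu=(\Delta(u-u')/2,\ \alpha d/2)$. Set
$$\gamma=\frac{\alpha^2}4+\frac{\alpha\alpha'\Delta}{16},\qquad X=\frac\alpha4\langle v,d\rangle,\qquad Y=\frac{\alpha\Delta}{16}\langle y,d\rangle .$$
The margins of the mean classifier on $Z_x$ are
$$F(x)^T\mu=X+\frac{\Delta^2}4\big(1-\langle u,u'\rangle\big),\qquad A(x,s)^T\mu=X+Y-\gamma\langle\bar s,d\rangle .$$
Here $s\in S_{1-\omega}$, so $|\langle\bar s,d\rangle|\le1/4$ by Lemma 15.

Let $\mathcal B$ be the event $\langle u,u'\rangle>3/4$. Hoeffding's inequality gives $\mathbb P(\mathcal B)\le e^{-N/4}\le\alpha'/8$. We always have $Y\le\alpha\Delta/8\le\Delta^2/16$. The clean margin is thus at least $X+Y$ outside $\mathcal B$, and at least $X\ge X+Y-\alpha\Delta/8$ on $\mathcal B$. So every margin is at least
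$$V=X+Y-\frac{\alpha\Delta}8\mathbf 1_{\mathcal B}-\frac\gamma4 .$$

Since $\mathbb E\bar t'=0$, we have $\mathbb E\langle\bar t,d\rangle=1$ and hence $\mathbb E(X+Y)=\gamma$. It follows that
$$\mathbb EV\ge\gamma-\frac{\alpha\alpha'\Delta}{64}-\frac\gamma4\ge\frac\gamma2 .\tag{7}$$
Next we use Lemma 16, the triangle inequality in $L^2$, and $e^{-N/8}\le N^{-1/2}$:
$$\sqrt{\mathbb EV^2}\le\frac\alpha2\Big(\alpha+\frac1{\sqrt N}\Big)+\frac{\alpha\Delta}8\Big(\alpha'+\frac1{\sqrt N}\Big)+\frac{\alpha\Delta}8e^{-N/8}+\frac\gamma4\le3\gamma+\frac\alpha{\sqrt N}.\tag{8}$$
We have $\alpha^2\le4\gamma$, $\gamma\le5/256<1/36$ and $N\ge16$. Thus $\mathbb EV^2\le18\gamma^2+8\gamma/N\le\gamma$.

By (5) and (7), $\mathbb E\ell(V)\le\ell(0)-\kappa\gamma/4$. Since $\ell$ is non-increasing, (1) gives
$$\widetilde L^\mu_{sup}(f_\omega)\le\ell(0)-\kappa\gamma/4 .\tag{9}$$

*Step 4: the learner cannot identify the model.* Under both networks, the clean features depend only on $u$ and $v$. Opening a point additionally reveals $y$. Given the class, the vectors $y$ in a block are i.i.d. and independent of all the vectors $v$.

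We can therefore simulate any adaptive learner from $u$, $b$ copies of $v$ and $a$ copies of $y$ per block, by answering its $i$-th opening in that block with the $i$-th copy of $y$. The vector $u$ is independent of these copies and has the same law in both models.

There are $2M$ independent blocks, so the laws of $\widehat f$ in the two models are within total variation distance $1/3$. Hence
$$\mathbb P_0[\widehat f=f_1]+\mathbb P_1[\widehat f=f_0]\ge2/3 .$$
In some model $\omega$, the learner outputs $f_{1-\omega}$ with probability at least $1/3$. On that event, (6) and (9) give
$$\mathcal E(\widehat f)\ge\frac{\kappa\gamma}4\ge c\Big(\frac1b+\frac\Delta{\sqrt{ab}}\Big).$$
The sparse construction does not depend on $M$, which proves the last assertion. ∎

### A.2 Proof of Theorem 7

Fix $f$ and omit it from the notation.

**Lemma 17.** *If $\|w\|\le2$, then $\|g(z,w)-g^0(z,w)\|\le\Gamma$. Moreover, given the classes,*
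$$\mathbb E\|w_1-\mu\|^2\le D^2\le6/b,\qquad\mathbb E\big(\|w_1-\mu\|-r\big)_+\le\sqrt{3\pi}/b .$$

**Proof.** Both subgradients have norm at most $\eta$. If $\ell'$ is $\beta$-Lipschitz, $\|\psi_0\|\le1$ and $\|\psi-\psi_0\|\le\Delta$, then
$$\|\ell'(\pm\psi^Tw)\psi-\ell'(\pm\psi_0^Tw)\psi_0\|\le\eta\Delta+2\beta\Delta .$$
This proves the first claim.

Each of the two independent block averages has mean squared error at most $1/h$, and $h\ge b/3$. This proves the second claim.

Changing one of the $2h$ points changes $\|w_1-\mu\|$ by at most $2/h$. McDiarmid's inequality gives $\mathbb P[\|w_1-\mu\|>D+t]\le e^{-t^2/(2D^2)}$. The integral of this bound over $t\ge D\sqrt{\ln b}$ is at most $D\sqrt{\pi/(2b)}\le\sqrt{3\pi}/b$. ∎

**Proof of Theorem 7.** Markov's inequality gives $\mathbb P[\xi_1+\dots+\xi_h\ge a]\le hq/a\le1/2$. Hence $\bar T\ge h/2\ge b/6$.

Condition on the classes. The event $\{t\le T\}$ and the iterate $w_t$ are determined before $(z_t,\xi_t)$ is drawn. Also, $T$ is independent of $w_1$. Therefore
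$$\mathbb E\varphi(z_1,w_1)+\mathbb EK=\frac1{\bar T}\,\mathbb E\sum_{t\le T}\Phi(w_t)=:\Lambda .$$

Clearly $\Lambda\ge\inf_w\Phi(w)$. When $c^+=c^-$, convexity gives, for every $w$,
$$\Phi(w)\ge\tfrac12\mathbb E\big[\ell(f(x)^Tw)+\ell(-f(x)^Tw)\big]\ge\ell(0).$$
Averaging over the classes proves the first inequality in (3).

For the second, let $w^*$ be the point on the segment from $w_1$ to $\mu$ at distance $\min\{r,\|w_1-\mu\|\}$ from $w_1$. Then $w^*\in W$, and $w^*$ is independent of $T$. Lemma 17 gives
$$\mathbb E\|w_1-w^*\|^2\le D^2,\qquad\mathbb E\Phi(w^*)\le\Phi(\mu)+\sqrt{3\pi}\,\eta/b .$$

Given the past, the mean of $G_t$ is a subgradient of $\Phi$ at $w_t$, and the mean of $\|G_t\|^2$ is at most $\sigma^2$. Projection onto $W$ gives
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\lambda\langle G_t,w_t-w^*\rangle+\lambda^2\|G_t\|^2 .$$
Multiply by $\mathbf 1\{t\le T\}$, sum over $t$, and take expectations. This yields
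$$\Lambda-\mathbb E\Phi(w^*)\le\frac{D^2}{2\lambda\bar T}+\frac{\lambda\sigma^2}2=\frac{D\sigma}{\sqrt{\bar T}}\le\frac{6\sigma}b\le6\sqrt2\Big(\frac\eta b+\frac\Gamma{\sqrt{ab}}\Big).$$
Since $6\sqrt2<9$ and $6\sqrt2+\sqrt{3\pi}<12$, averaging over the classes and using (1) proves (3).

It remains to bound the estimation error. We have $|\varphi(z_1,w_1)-\ell(0)|\le2\eta$. The sum defining $K$ has at most $a$ nonzero terms, so $|K|\le a\eta r/(q\bar T)\le6\eta r$. These two quantities are averaged over at least $M/3$ and $M/(2a)$ tuples, respectively.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical objective is within $C\eta(1+r\sqrt a)e_M$ of $\widetilde L_{ft}(f)$ for all $f\in\mathcal F$. Also, $r^2\le C\ln b/b$. Applying the first inequality of (3) to $\widehat f$, and the second to a minimizer of $\widetilde L^\mu_{sup}$, gives (4). ∎

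### A.3 Proof of Theorem 9

Apply Lemma 16 with $a=1$. In model $\omega$, a class is a uniform $t\in S_\omega$ and a point is $x=v$. Let $f_\omega$ be the network of Lemma 12 with
$$S=S_{1-\omega},\qquad F(x)=v/2,\qquad A(x,s)=(v-\Delta\bar s)/2 .$$
Assumption 1 holds, and $\tau=1/|S_\omega|\le1/2$.

For independent classes $t,t'$, put $d=\bar t-\bar t'$ and
$$X=\frac\alpha4\langle v,d\rangle,\qquad\nu=\frac{\alpha\Delta}4,\qquad H=\langle\bar t,d\rangle .$$
Then $\mu=\alpha d/2$, $H\ge0$ and $\mathbb EH=1$.

In model $\omega$, the worst margin of $f_\omega$ is at least $X-\nu/4$ by Lemma 15. The worst margin of $f_{1-\omega}$ is at most $X-\nu H$, because the attacker can choose $s=t$.

We have $|X-\nu/4|<1$, and on $(-1,1)$ both losses satisfy $\kappa/2\le-\ell'\le3\kappa/2$. By convexity,
$$\ell(X-\nu H)-\ell(X-\nu/4)\ge-\ell'(X-\nu/4)\,\nu\,(H-1/4)\ge\kappa\nu\,(H/2-3/8).$$
Taking expectations and using (1), we obtain
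$$\widetilde L^\mu_{sup}(f_{1-\omega})-\widetilde L^\mu_{sup}(f_\omega)\ge\kappa\nu/8\ge c\Delta/\sqrt b .$$
The laws of the entire training set in the two models are within total variation distance $1/3$. As in Step 4 of Appendix A.1, every learner outputs $f_{1-\omega}$ with probability at least $1/3$ in some model $\omega$. ∎

### A.4 Proof of Proposition 10

Integrating subgradients along segments and using Lemma 17 shows that $\Phi-\Phi^0$ is $\Gamma$-Lipschitz on $\{\|w\|\le2\}$.

(i) The function $\Phi$ is convex and $\eta$-Lipschitz, and $\mathbb Ew_1=\mu$ given the classes. If $\beta<\infty$, then $\Phi^0$ has a $\beta$-Lipschitz gradient. Hence
$$0\le\mathbb E\Phi(w_1)-\Phi(\mu)\le\min\{\eta D,\ \Gamma D+\beta D^2/2\}.$$
The same bound holds if more than $h$ points are averaged. The claim follows from (1), Hoeffding's inequality and a union bound.

(ii) The logistic loss has a power series $\sum_kc_km^k$ with radius of convergence $\pi$, so $\sum_k|c_k|3^k<\infty$. Let $x^+$ be the positive point of $z_1$, and let $(x_i^+,x_i^-)$, $i\le h$, be the pairs forming $w_1$. Put
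$$m_i=f(x^+)^T\big(f(x_i^+)-f(x_i^-)\big),\qquad P_f=\sum_{k=0}^hc_k\,m_1\cdots m_k .$$
Given the classes and $x^+$, the $m_i$ are independent, lie in $[-2,2]$, and have mean $f(x^+)^T\mu$. So $|P_f|\le C$, and the conditional mean of $P_f$ is within $C(2/3)^h$ of $\ell(f(x^+)^T\mu)$.

The statistic $P_f+\varphi_f(z_1,w_1)-\varphi^0_f(z_1,w_1)$ is bounded by a constant and uses budget one. By exchangeability of the classes, its expectation is within $C(2/3)^h+\Gamma D$ of $\mathbb E\Phi_f(\mu)$. Minimize its empirical mean and conclude as in (i). ∎

### A.5 Proof of Lemma 12

After rescaling the input, we may assume $\epsilon=1/4$. Write a perturbed input as $(\widetilde x,e)$, so that $\|\widetilde x-x\|_\infty\le1/4$. Recall that a continuous piecewise linear function of one variable with $j$ pieces can be computed by $O(j)$ ReLU units.

First recover $x$ exactly, by applying to each coordinate of $\widetilde x$ a piecewise linear function equal to $i$ on $[i-\frac14,i+\frac14]$ for $i=-1,0,1$. Let $\hat s_j$ be $8Ne_j$ clipped to $[-1,1]$.

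The coset $S$ is defined by at most $N$ equations of the form $\prod_{j\in J}s_j=\pm1$. On sign vectors, this product is determined by $\sum_{j\in J}s_j$. So for the $i$-th equation there is a piecewise linear function $\chi_i\in[0,1]$ of $\sum_{j\in J}\hat s_j$, with $O(N)$ pieces, which on sign vectors equals $0$ if the equation holds and $1$ otherwise. Define the gate
$$\chi=\Big(1-\sum_j\big(2-8N|e_j|\big)_+-\sum_i\chi_i\Big)_+\in[0,1].$$
If $\chi>0$, then $8N|e_j|>1$ for all $j$, so $\hat s$ is a sign vector. Every $\chi_i$ must then vanish, so $\hat s\in S$.

The network outputs
$$(1-\chi)F(x)+\chi A(x,\hat s)=F(x-\chi x)+A(\chi x,\chi\hat s).$$
The products are computed by $\chi t=(\chi+t-1)_+-(\chi-t-1)_+$. This identity holds for $t\in\{0,\pm1\}$, and for all $t\in[-1,1]$ when $\chi=0$.

The output always lies in $\operatorname{conv}Z_x$. At $e=0$ it is $F(x)$. For $s\in S$, the perturbation $e=s/(4N)$ has $\ell_p$ norm at most $1/4$, and it gives $\chi=1$ and output $A(x,s)$. The construction uses $O(1)$ layers and $O(N^2)$ units. ∎

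### A.6 Proofs of Corollaries 13 and 14

**Corollary 13.** If two representations are within $\zeta$ uniformly, their mean classifiers are within $2\zeta$. Their margins then differ by at most $4\zeta$. So restricting to the net raises the benchmark by at most $4\eta\zeta$, and Theorem 7 applies to the net. ∎

**Corollary 14.** For the upper bound, apply Theorem 7 to the features $f/R$ and the loss $\ell(R^2\,\cdot)$, with $\Delta=2$. This gives $CR^2/\sqrt{ab}$ as $M\to\infty$. The zero head shows that $\mathcal E\le\ell(0)=1$ in any case.

For the lower bound, take the sparse instance of Theorem 5 with $\Delta=1$. There $\alpha/\sqrt N=\alpha^2\le4\gamma$, so (8) gives $\mathbb EV^2\le49\gamma^2$. Multiply both networks by $\sqrt L$, where $L=\min\{R^2,1/(49\gamma)\}$.

Steps 2 and 4 are unchanged, and all margins in Step 3 are multiplied by $L$. By (5) and (7),
$$\mathbb E\ell(LV)\le\ell(0)-\kappa\Big(\frac{L\gamma}2-\frac{49L^2\gamma^2}4\Big)\le\ell(0)-\frac{\kappa L\gamma}4 .$$
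Since $L\gamma\ge c\min\{1,R^2/\sqrt{ab}\}$, the claim follows. ∎
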